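\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Identifying arrivals, service times and customer preferences from one queue length observation per day}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Poisson number of customers choose when to join a queue that opens at a fixed hour, trading waiting against tardiness. Their relative sensitivity to tardiness follows an unknown distribution, and the service time distribution is unknown too. We show that counting the customers in the system once a day, at a fixed time $T$, identifies everything that continuous observation of the queue on $[0,T]$ identifies. Specifically, the distribution of the single count $Q(T)$ determines both the time-varying arrival measure and the service time distribution on $[0,T]$. This holds for any given finite number of servers, for a nonparametric class of service distributions that contains all phase-type distributions, and for any arrival measure with an atom at the opening time. In the single server game every Nash equilibrium has such an atom, and we recover the distribution of sensitivities among the customers who arrive after the opening. For exponential service with a known rate we also find the best possible accuracy. With $n$ days and $m$ equal sampling intervals per day, the minimax error for this distribution is of order $n^{-1/3}+\log(m\log n)/(m\log n)$, uniformly in $n$ and $m$.
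\end{abstract}

\section{Introduction}

A ticket office or a walk-in clinic often finds a crowd at its door when it opens. Those in the crowd accept a long wait in order to be served early, while others come later and wait less. To predict the effect of different opening hours or of a faster server, a manager needs to know how customers weigh these two costs, and there is no reason to expect that they all weigh them alike. The available records may consist only of the number of people present at a few fixed times.

We consider a first-come first-served (FCFS) queue that admits customers during $[0,T]$. The daily number of customers is Poisson with mean $\lambda$. A customer pays $\alpha$ per unit of waiting time and $\beta$ per unit of time from the opening to the start of her service. Her choice of arrival time depends on these rates only through her \emph{type} $\theta=\beta/(\alpha+\beta)$. Customers arrive according to the same Nash equilibrium on independent days.

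\citet{RW21} introduced the problem of learning $\theta$ from periodic queue length observations. They assume that all customers have the same type and that service is exponential with a known rate $\mu$. The expected queue length then falls with slope $-\mu\theta$ while customers are arriving, and a few observations per day give a $\sqrt n$-consistent estimator.

We drop both assumptions. Types are drawn from an unknown distribution $G$, and service times from an unknown distribution $F$. A few expected queue lengths cannot determine such a model, so one might expect that the sampling grid has to become dense. We show that for identification one sampling instant is enough. We then determine, for exponential service, how much accuracy is gained from further instants.

\subsection{Literature review}

The arrival time game is due to \citet{GH83}. Its equilibrium with tardiness costs, identical customers and exponential service was found by \citet{H13} and \citet{JS13}; see \citet{HR21} for a survey. In deterministic bottleneck models it is well known that heterogeneous customers sort themselves by type (\citealp{N87}; for recent work, \citealp{BBR26}). Reading a private type off an equilibrium first-order condition is a standard idea in the econometrics of auctions \citep{GPV00}. We use both ideas. The difficulty here is that neither the customers' actions nor their delays are observed.

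Statistical inference for queues is surveyed by \citet{ANT21}. Among the works with time-varying arrivals, \citet{GK19} estimate the service distribution of an $M_t/G/\infty$ queue from its queue length process. \citet{BMR23} estimate parametric arrival and patience models from the process of joining customers. For a constant arrival rate, \citet{R23} and \citet{JK26} estimate the service distribution of an $M/G/1$ queue nonparametrically from workload samples. We know of no earlier result that recovers an arrival rate function from the queue length at a single time, even for a known exponential service distribution.

Our starting formula is a version of the transient distributional Little's law of \citet{BM97}. The recovery of the service distribution is close in spirit to inverse spectral problems for convolution operators \citep{B07}. Powers of $\log\log n/\log n$ are familiar as rates for Poisson mixtures \citep{H97}. Our lower bound borrows from control theory the idea of using sinusoids with integrally related frequencies \citep{MS93}.

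\subsection{Outline of the methods and contribution}

The main result, Theorem~\ref{thm:queue}, states that the distribution of $Q(T)$ determines the arrival measure and the service distribution on $[0,T]$. The proof indexes customers by the expected number of arrivals before them, which we call their rank. The tail probabilities of $Q(T)$ are the moments of a function of the rank. For the ranks that arrive at the opening this function is analytic, and its Taylor coefficients give the convolution powers $F^{*j}(T)$. We show that these numbers determine $F$ on $[0,T]$. For the later ranks the same function satisfies a relation of Volterra type, which determines their arrival times.

Theorem~\ref{thm:types} applies this to the game. If the mean service time is known, then $G$ is identified up to the threshold above which all customers come at the opening. Above this threshold no observation of the queue is informative. The mean need not be known if the support of $G$ is an interval and some customers arrive after the opening. In particular, the parameter $\theta$ of \citet{RW21} is then identified from one count per day with an unknown service distribution. For non-Markovian systems they suggest sampling the workload instead.

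Theorem~\ref{thm:rate} gives the minimax error for every number of days and every number of equally spaced sampling instants. For a fixed grid the error is of order $\log\log n/\log n$. The rate $n^{-1/3}$ of continuous observation is reached if and only if the number of instants is at least of order $n^{1/3}$. The simulations of \citet{RW21} show that with identical customers the number of instants matters little. With heterogeneous customers this remains true for identification, but not for accuracy.

Section~\ref{sec:prelim} describes the equilibria. Section~\ref{sec:ident} proves the identification results, and Section~\ref{sec:asym} proves consistency and the minimax rate. Section~\ref{sec:ext} discusses variants of the model and the questions left open.

\section{Preliminaries}\label{sec:prelim}

Customers arrive according to a Poisson process on $[0,T]$ with a finite mean measure $\Lambda$. We write $\lambda=\Lambda([0,T])>0$ and $p=\Lambda(\{0\})$. Service is FCFS, and simultaneous arrivals are ordered at random. Service times are independent of everything else and are distributed as $S\sim F$, with mean $\nu$. Let $Q(t)$ be the right-continuous number of customers in the system, and let $B(t)=\PP(Q(t)>0)$. The law of $(Q(t))_{t\le T}$ depends on $F$ only through its restriction to $[0,T]$.

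We assume throughout that $F$ belongs to the class $\cF$ of distributions with a finite mean whose density $f$ is continuous on $[0,\infty)$, is positive on $(0,\infty)$, and satisfies
\begin{equation}\label{eq:origin}
f(t)\sim c_F\,t^{\gamma-1}\quad\text{as }t\downarrow0,\qquad\text{for some }c_F>0,\ \gamma\ge1 .
\end{equation}
The constants $c_F$ and $\gamma$ are unknown. The class contains all phase-type distributions on $(0,\infty)$, and the gamma and Weibull distributions with shape at least one. No analyticity is assumed.

In the game there is one server, and types are independent with distribution function $G$ on $[0,1]$. From the viewpoint of a given customer, the others again form a Poisson process with mean measure $\Lambda$. If she arrives at $t$, she waits for the work in the system and, on average, for half of those who arrive with her. Her expected waiting time is therefore
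\begin{equation}\label{eq:w}
w(t)=\nu\Lambda([0,t))+\frac{\nu}{2}\Lambda(\{t\})-\int_0^tB(s)\,ds ,
\end{equation}
and her expected cost is $(\alpha+\beta)(w(t)+\theta t)$. An \emph{equilibrium} consists of $\lambda$, $F$ and a joint distribution of type and arrival time, with marginals $G$ and $\Lambda/\lambda$, under which the arrival time almost surely minimizes $w(t)+\theta t$ over $[0,T]$. Our results concern every equilibrium, so we do not need existence or uniqueness for a given $G$. Define
\[
\theta^*=\sup_{0<t\le T}\frac{(w(0)-w(t))^+}{t}.
\]

\begin{proposition}\label{prop:eq}
Every equilibrium has the following properties.
\begin{enumerate}
\item[(a)] The function $w$ is continuous, convex and nonincreasing on $(0,T]$. On this interval $\Lambda$ has a right-continuous density $a$, and
\begin{equation}\label{eq:foc}
\vartheta(t):=-w'(t+)=B(t)-\nu a(t)\in[0,1],\qquad 0<t<T .
\end{equation}
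\item[(b)] $p\ge\lambda\,\EE(S-T)^+/\nu>0$, and nobody arrives during $(0,\nu p/2)$.
\item[(c)] Almost surely, a customer who arrives at time $0$ has type at least $\theta^*$, and a customer who arrives at $t>0$ has type $\vartheta(t)\le\theta^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) An atom at $t>0$ would give $w(t-)<w(t)$, so $t$ would be optimal for no type. Hence there is no such atom, and $w$ and $B$ are continuous on $(0,T]$. Let $K=\operatorname{supp}\Lambda\cap(0,T]$. The positive times that are optimal for some type form a relatively closed set of full measure in $(0,T]$, so this set contains $K$. Thus at each point of $K$ the function $w$ has a supporting line with nonpositive slope. On an interval disjoint from $K$ the function $B=-w'$ is nonincreasing, so $w$ is convex and nonincreasing there.

It follows that $w$ has a local supporting line with nonpositive slope at every point. A continuous function with this property is convex: if it rose above a chord, the last point of maximal excess over the chord would have no local supporting line. It is then nonincreasing as well. The rest of (a) follows by differentiating \eqref{eq:w}.

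(b) If $K$ is empty, then $p=\lambda$. Otherwise every $t\in K$ satisfies $w(T)\le w(t)\le w(0)=\nu p/2$. Each customer contributes at least $(S-T)^+$ to the workload at $T$, so $w(T)\ge\lambda\EE(S-T)^+$. Also $w(t)\ge\nu p-t$. These inequalities give both claims.

(c) Time $0$ is optimal if and only if $\theta\ge\theta^*$, and it is the only optimal time if $\theta>\theta^*$. At $\Lambda$-almost every $t>0$ the function $w$ is differentiable, and optimality forces $\theta=-w'(t)$.
\end{proof}

We describe the preferences by the expected daily number of customers who arrive after the opening and have type at most $x$:
\begin{equation}\label{eq:M}
M(x)=\int_0^T\one\{\vartheta(t)\le x\}\,a(t)\,dt=\min\{\lambda G(x),\lambda-p\},\qquad 0\le x\le1 .
\end{equation}
The second equality follows from (c). In particular $M(x)=\lambda G(x)$ for $x<\theta^*$. If $\tilde M$ is given by the same integral with any integrable functions $\tilde a$ and $\tilde\vartheta$, then Fubini's theorem yields
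\begin{equation}\label{eq:Mstab}
\|M-\tilde M\|_1\le\|a-\tilde a\|_1+\|a\|_\infty\|\vartheta-\tilde\vartheta\|_1 .
\end{equation}

\begin{remark}\label{rem:sharp}
Redistribute the types of the customers who arrive at time $0$ in any way over $[\theta^*,1]$. The result is an equilibrium with the same $\Lambda$, and hence with the same queueing process. So the types of these customers cannot be learned from the queue, beyond the fact that they are at least $\theta^*$.
\end{remark}

\section{Identification from one sampling instant}\label{sec:ident}

When two systems are compared, a tilde marks the quantities of the second. The first theorem makes no equilibrium assumption.

\begin{theorem}\label{thm:queue}
Consider two FCFS queues, each with $b<\infty$ identical servers, with service distributions $F,\tilde F\in\cF$ and arrival measures $\Lambda,\tilde\Lambda$ such that $p,\tilde p>0$. If $Q(T)$ and $\tilde Q(T)$ have the same distribution, then $\Lambda=\tilde\Lambda$, and $F=\tilde F$ on $[0,T]$. Consequently the two queue length processes have the same law on $[0,T]$.
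\end{theorem}

\begin{theorem}\label{thm:types}
Consider two equilibria in which $Q(T)$ has the same distribution. Suppose that either
\begin{enumerate}
\item[(i)] $\nu=\tilde\nu$, or
\item[(ii)] $p<\lambda$, and the supports of $G$ and $\tilde G$ are intervals, possibly single points.
\end{enumerate}
Then the two equilibria have the same $\lambda$, $\nu$, $w$, $\theta^*$ and $M$. In particular $G=\tilde G$ on $[0,\theta^*)$. If $p<\lambda$ and each population has a single type, then the two types are equal.
\end{theorem}

Theorem~\ref{thm:queue} is proved in Sections~\ref{sec:tail}--\ref{sec:arr}, and Theorem~\ref{thm:types} in Section~\ref{sec:types}.

\subsection{The tail of the queue length}\label{sec:tail}

For $0<r\le\lambda$ let $\tau(r)=\inf\{t\ge0:\Lambda([0,t])\ge r\}$. Then $\Lambda$ is the image of Lebesgue measure under $\tau$, and $\tau=0$ on $(0,p]$. We construct the queue from a unit rate Poisson process on $(0,\lambda]$ marked with service times. A point $r$ is a customer of \emph{rank} $r$ who arrives at time $\tau(r)$, and customers enter service in order of rank. A customer is not affected by those of higher rank.

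Keep only the customers of rank below $r$, and add one of rank $r$. Let $h(r)$ be the probability that at least $b$ of these customers are present at time $T$.

\begin{lemma}\label{lem:tail}
For every $k\ge0$,
\begin{equation}\label{eq:tail}
\PP(Q(T)\ge b+k)=\int_0^\lambda h(r)\,e^{-(\lambda-r)}\frac{(\lambda-r)^k}{k!}\,dr .
\end{equation}
The distribution of $Q(T)$ determines $\lambda$, and determines $h$ almost everywhere.
\end{lemma}

\begin{proof}
We claim that $Q(T)\ge b+k$ if and only if at least $b$ customers other than the last $k$ are present at $T$. Necessity is clear. Conversely, if $b$ such customers are present, then none of the last $k$ has entered service. So the event occurs exactly when there is a customer with $k$ successors such that at least $b$ among her and her predecessors are present. There is at most one such customer. The Mecke formula \citep[Theorem~4.1]{LP17} and the independence of the points on the two sides of $r$ give \eqref{eq:tail}.

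By \eqref{eq:tail} we know all moments of the bounded, compactly supported function $x\mapsto e^{-x}h(\lambda-x)\one\{0<x<\lambda\}$. By the Weierstrass theorem they determine it almost everywhere. Moreover $h>0$, because with positive probability there are exactly $b-1$ predecessors and all $b$ service times exceed $T$. Hence the support of this function is $[0,\lambda]$.
\end{proof}

Under the assumptions of Theorem~\ref{thm:queue} we thus have $\lambda=\tilde\lambda$ and $h=\tilde h$ almost everywhere.

\subsection{Identification of the service distribution}\label{sec:serv}

Let $X$ be the number of renewals in $(0,T]$ of a renewal process with distribution $F$, so that $\PP(X\ge j)=F^{*j}(T)$. Let $X^{(b)}$ be the sum of $b$ independent copies of $X$. This is the number of services completed by time $T$ if the servers never run out of work. If $l+1$ customers arrive at time $0$, then at least $b$ of them remain at $T$ with probability $\PP(X^{(b)}\le l+1-b)$. Therefore
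\[
e^rh(r)=\sum_{l\ge0}\frac{r^l}{l!}\,\PP(X^{(b)}\le l+1-b),\qquad 0<r<p .
\]
The power series of the two systems agree on $(0,\min\{p,\tilde p\})$, so $X^{(b)}$ and $\tilde X^{(b)}$ have the same distribution. Taking $b$th roots of their generating functions on $[0,1]$ gives $F^{*j}(T)=\tilde F^{*j}(T)$ for all $j$. The following proposition completes this step.

\begin{proposition}\label{prop:renewal}
If $F,\tilde F\in\cF$ and $F^{*j}(T)=\tilde F^{*j}(T)$ for all $j\ge1$, then $F=\tilde F$ on $[0,T]$.
\end{proposition}

\begin{proof}
Let $\varphi(u)=\int_0^Te^{-ut}f(t)\,dt$. For large real $z$ let $s=s(z)>0$ solve $z\varphi(s)=1$. The function $s(z)$ is smooth and increases to infinity. We study $V(z)=\sum_{j\ge1}z^jF^{*j}(T)$ as $z\to\infty$.

By \eqref{eq:origin} and continuity, $f(t)\le Ct^{\gamma-1}$ on $[0,T]$. Substituting $t=x/s$ and using dominated convergence, we find that $z$ is of order $s^\gamma$ and that
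\begin{equation}\label{eq:scale}
z\varphi(sv)=\varphi(sv)/\varphi(s)\longrightarrow v^{-\gamma}
\end{equation}
uniformly on every half-plane $\Re v\ge\kappa_0>0$. The zeros of $1-v^{-\gamma}$ in $\Re v>0$ are finitely many and lie on the unit circle. Choose $0<\kappa_0<\kappa<\kappa_1<1$ such that all zeros other than $v=1$ have real part below $\kappa_0$, both for $\gamma$ and for $\tilde\gamma$. By \eqref{eq:scale} and Rouch\'e's theorem, for large $z$ the only zero of $1-z\varphi(u)$ in $\Re u\ge\kappa_0s$ is the simple zero $u=s$. In addition,
\begin{equation}\label{eq:gap}
|1-z\varphi(u)|\ge c>0\qquad\text{for }\kappa_0s\le\Re u\le\kappa_1s .
\end{equation}

Let $F_T(t)=F(\min\{t,T\})$. The continuous function $t\mapsto\sum_{j\ge1}z^jF_T^{*j}(t)$ equals $V(z)$ at $t=T$. Its Laplace transform is $z\varphi(u)/[u(1-z\varphi(u))]$ for $\Re u>s$. By Plancherel's theorem and the Cauchy--Schwarz inequality, $\varphi(u)/u$ is integrable on the lines $\Re u=\sigma$, uniformly in $\sigma\ge1$. We may therefore invert the transform and move the line of integration across the pole. For $\sigma\in[\kappa_0s,\kappa_1s]$ this gives
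\begin{equation}\label{eq:residue}
V(z)=\frac{zs'(z)}{s}\,e^{sT}+\frac1{2\pi i}\int_{\Re u=\sigma}\frac{e^{uT}z\varphi(u)}{u(1-z\varphi(u))}\,du ,
\end{equation}
where we used $zs'(z)=-1/(z\varphi'(s))$. The integral is $O(ze^{\sigma T})$ by \eqref{eq:gap}. Differentiating \eqref{eq:scale} at $v=1$ shows that $zs'(z)/s\to1/\gamma$. Hence $V(z)\sim e^{sT}/\gamma$. Since $V=\tilde V$, the difference $s-\tilde s$ is bounded. For large $z$ we can thus use the same line $\sigma=\kappa s$ for both distributions.

Let $t_0\in[0,T]$ be maximal such that $f=\tilde f$ on $[0,t_0)$, and suppose that $t_0<T$. The difference of the two integrands in \eqref{eq:residue} is
\[
\frac{e^{uT}z\,(\varphi(u)-\tilde\varphi(u))}{u\,(1-z\varphi(u))(1-z\tilde\varphi(u))}.
\]
The $L^2$ norm of $\varphi-\tilde\varphi$ on the line is $O(e^{-\sigma t_0})$. Subtracting the two formulas and dividing by $z$, we obtain
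\[
\left|\frac{d}{dz}\int_{\tilde s(z)}^{s(z)}\frac{e^{xT}}{x}\,dx\right|\le Ce^{\kappa s(T-t_0)} .
\]
Integrate in $z$. As $s(z)$ is increasing and $s-\tilde s$ is bounded, we get
\[
|s-\tilde s|\le Cs^{\gamma+1}e^{-st_1},\qquad t_1:=T-\kappa(T-t_0)>t_0 .
\]
Now $\varphi(s)=\tilde\varphi(\tilde s)$ and $|\tilde\varphi'|\le T$ on $(0,\infty)$, so $|\varphi(s)-\tilde\varphi(s)|\le T|s-\tilde s|$. For $t_2\in(t_0,t_1)$ it follows that
\[
\int_0^{t_2}e^{s(t_2-t)}\,(f(t)-\tilde f(t))\,dt
\]
is bounded as $s\to\infty$. The theorem on bounded moments states that a continuous function $g$ on $[0,t_2]$ with $\sup_{k\in\mathbb N}|\int_0^{t_2}e^{kx}g(x)\,dx|<\infty$ vanishes identically \citep[Section~VI.5]{Y80}. Thus $f=\tilde f$ on $[0,t_2]$, which contradicts the choice of $t_0$.
\end{proof}

\subsection{Identification of the arrival measure}\label{sec:arr}

We may now take $F=\tilde F$ and construct both queues from the same marked Poisson process on $(0,\lambda]$. Let $\delta(r)=|\tau(r)-\tilde\tau(r)|$. This function vanishes on $(0,p_0]$, where $p_0=\min\{p,\tilde p\}$.

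Fix $r>p_0$ with $h(r)=\tilde h(r)$, and suppose, say, that $\tau(r)\le\tilde\tau(r)$. Define $h^\circ(r)$ like $h(r)$, except that the added customer arrives at $\tilde\tau(r)$ while her predecessors still arrive according to $\tau$. We compare $h^\circ(r)$ with each of the two systems.

Delaying the added customer cannot make her leave earlier and does not affect the others. Consider the event that she has exactly $b-1$ predecessors, all with service times above $T$. On this event she enters service on arrival, and $b$ customers are present at $T$ if and only if she is. Hence
\begin{equation}\label{eq:direct}
h^\circ(r)-h(r)\ge c\,\big[F(T-\tau(r))-F(T-\tilde\tau(r))\big],\qquad c=e^{-\lambda}\frac{(p_0(1-F(T)))^{b-1}}{(b-1)!}>0 .
\end{equation}

Next let the predecessors have ranks $r_1,\dots,r_L$, and move their arrival times from $\tau$ to $\tilde\tau$. A customer enters service at the later of her arrival time and the $b$th largest departure time of her predecessors, if there is one. By induction, every service starting time moves by at most $\sum_j\delta(r_j)$. A customer's own service time is independent of her two starting times. So, given the ranks, the probability that she is present at $T$ in just one of the two versions is at most $\max_{[0,T]}f\cdot\sum_j\delta(r_j)$. Summing over the $L+1$ customers gives
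\begin{equation}\label{eq:indirect}
|h^\circ(r)-\tilde h(r)|\le\max_{[0,T]}f\cdot\EE\Big[(L+1)\sum_{j=1}^L\delta(r_j)\Big]=\max_{[0,T]}f\cdot(r+2)\int_0^r\delta(u)\,du .
\end{equation}

Fix $\varepsilon>0$. The set $I_\varepsilon=\{r:\min\{\tau(r),\tilde\tau(r)\}\le T-\varepsilon\}$ is an initial segment of $(0,\lambda]$. For $r\in I_\varepsilon$ the bracket in \eqref{eq:direct} is at least $\frac12\delta(r)\min_{[\varepsilon/2,T]}f$. Combining \eqref{eq:direct} and \eqref{eq:indirect}, we get
\[
\delta(r)\le C_\varepsilon\int_0^r\delta(u)\,du\qquad\text{for almost every }r\in I_\varepsilon .
\]
By Gronwall's inequality $\delta=0$ almost everywhere on $I_\varepsilon$. Outside the union of these sets both $\tau$ and $\tilde\tau$ equal $T$. Hence $\Lambda=\tilde\Lambda$, and Theorem~\ref{thm:queue} is proved. \hfill$\square$

\begin{remark}
Each of the main assumptions has a role. With infinitely many servers $Q(T)$ is Poisson and identifies only one number. Without the atom at the opening, one can contract the arrival times towards $T$ and shorten the services by the same factor, which leaves $Q(T)$ unchanged. If all service times exceed $\varepsilon$, then arrivals during $(T-\varepsilon,T]$ can be moved within that interval without changing $Q(T)$.
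\end{remark}

\subsection{Identification of the type distribution}\label{sec:types}

\begin{proof}[Proof of Theorem~\ref{thm:types}]
By Proposition~\ref{prop:eq}(b), Theorem~\ref{thm:queue} applies. So the two equilibria have the same $\Lambda$ and $B$. If $\nu=\tilde\nu$, the claims about $w$, $\theta^*$ and $M$ follow from \eqref{eq:w}, \eqref{eq:foc} and \eqref{eq:M}. When $p<\lambda$ and there is a single type, it is the location of the jump of $M$.

It remains to show that under (ii) the pair $(\Lambda,B)$ determines $\nu$. Let $t_a=\inf(\operatorname{supp}\Lambda\setminus\{0\})$, which lies in $(0,T)$ by Proposition~\ref{prop:eq}. Customers who arrive after the opening do no worse than at time $0$. Letting their arrival time decrease to $t_a$ gives $w(t_a)+\vartheta(t_a)t_a\le w(0)$ and $\vartheta(t_a)\le\theta^*$. Their types are at most $\vartheta(t_a)$, the other types are at least $\theta^*$, and both groups have positive mass. As the support of $G$ has no gap, $\vartheta(t_a)=\theta^*$. Time $0$ is optimal for this type, and so $w(t_a)+\vartheta(t_a)t_a=w(0)$. By \eqref{eq:w} and \eqref{eq:foc} this reads
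\[
\nu\Big(\frac p2-t_a\,a(t_a)\Big)=\int_0^{t_a}\big(B(s)-B(t_a)\big)\,ds .
\]
On $[0,t_a]$ the function $B$ is continuous, nonincreasing and not constant. The right side is therefore positive, and the equation determines $\nu$.
\end{proof}

\section{Asymptotic analysis}\label{sec:asym}

The queue is now observed on $n$ independent days, and $\lambda$ is known to be at most $\bar\lambda$. We state the two results here and prove them in the subsections below.

The first result uses only $Q(T)$. Let $\cF_0\subset\cF$ be compact with respect to weak convergence together with convergence of means. Assume that members of $\cF_0$ that agree on $[0,T]$ have equal means. One example is a compact family of gamma distributions. Another is the set of all densities with a given mean that are $K$-Lipschitz and lie between $K^{-1}e^{-Kt}$ and $Ke^{-t/K}$. Among the equilibria with $\lambda\le\bar\lambda$ and $F\in\cF_0$, choose one that minimizes, to within $1/n$, the total variation distance between the law of $Q(T)$ and the empirical law. Denote its components by $\hat\Lambda_n$, $\hat F_n$ and $\hat M_n$.

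\begin{theorem}\label{thm:cons}
For every equilibrium with $\lambda\le\bar\lambda$ and $F\in\cF_0$, almost surely $\hat\Lambda_n\to\Lambda$ weakly, $\hat F_n\to F$ uniformly on $[0,T]$, and $\|\hat M_n-M\|_1\to0$.
\end{theorem}

For the second result, service is exponential with a known rate $\mu$. The queue length is observed at $t_i=iT/m$ for $i=0,\dots,m$. Let
\[
\mathcal R(n,m)=\inf_{\hat M}\,\sup\,\EE\int_0^1|\hat M(x)-M(x)|\,dx .
\]
The infimum is over all estimators. The supremum is over all equilibria with $\lambda\le\bar\lambda$, with no restriction on $G$.

\begin{theorem}\label{thm:rate}
Let $\mu T>2$. There are constants $0<c<C$, depending only on $\mu T$ and $\bar\lambda$, such that for all $n\ge16$ and $m\ge1$,
\[
c\left(n^{-1/3}+\frac{\log(m\log n)}{m\log n}\right)\le\mathcal R(n,m)\le C\left(n^{-1/3}+\frac{\log(m\log n)}{m\log n}\right).
\]
Under continuous observation the minimax risk is of order $n^{-1/3}$.
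\end{theorem}

The condition $\mu T>2$ is used only for the lower bound. Some such condition is needed, since in a very short day everybody arrives at the opening.

\subsection{Strong consistency}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Almost surely the empirical law of $Q(T)$ converges to the true law in total variation, and then so does the fitted law. Every subsequence has a further subsequence along which $\hat\Lambda_n\to\Lambda'$ weakly and $\hat F_n\to F'\in\cF_0$, with converging means. Use the construction of Section~\ref{sec:tail}, with the service times coupled by their quantiles. The arrival and departure times then converge almost surely, and in the limit no departure occurs exactly at $T$. So $(\Lambda',F')$ produces the true law of $Q(T)$. In particular $\Lambda'\neq0$, and Proposition~\ref{prop:eq}(b) gives $\Lambda'(\{0\})\ge\limsup\hat\Lambda_n(\{0\})>0$.

By Theorem~\ref{thm:queue}, $\Lambda'=\Lambda$ and $F'=F$ on $[0,T]$. Hence $F'$ has mean $\nu$. The same coupling shows that the fitted $B$ and $w$ converge pointwise on $(0,T)$. By convexity the fitted $\vartheta$ converges almost everywhere, and by \eqref{eq:foc} so does the fitted $a$. Both are uniformly bounded, so \eqref{eq:Mstab} completes the proof.
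\end{proof}

\subsection{The upper bound}

From now on time is scaled so that $\mu=1$, and $c,C$ denote positive constants that depend only on $T$ and $\bar\lambda$. We write $\TV$ for the total variation of a function. We have $w(t)=\EE Q(t)$ for $t>0$, and $w(0+)=\EE Q(0)$. Proposition~\ref{prop:eq} and the forward equation
\begin{equation}\label{eq:forward}
B'(t)=a(t)\PP(Q(t)=0)-\PP(Q(t)=1)
\end{equation}
give $0\le a\le1$, $|B'|\le1$ and $\TV(a)\le T+1$.

For dense grids we apply the slope estimator of \citet{RW21} locally.

\begin{lemma}\label{lem:slope}
$\mathcal R(n,m)\le C(n^{-1/3}+1/m)$.
\end{lemma}

\begin{proof}
Group the sampling intervals into $K=\min\{m,\lceil n^{1/3}\rceil\}$ blocks with lengths between $T/(2K)$ and $2T/K$. On a block $[s,t)$, let $\hat\vartheta$ be the sample mean of $(Q(s)-Q(t))/(t-s)$. Let $\hat B$ be the fraction of days with $Q(s)>0$, and let $\hat a=\hat B-\hat\vartheta$.

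The expectation of $\hat\vartheta$ is the block average of the monotone function $\vartheta$, so its bias is $O(1/K)$ in $L^1$. The jump rate of $Q$ is at most $2$, so the variance of $\hat\vartheta$ is $O(K/n)$. The expected error of $\hat B$ is $O(1/K+n^{-1/2})$. Substitute $\hat a$ and $\hat\vartheta$ in the integral \eqref{eq:M}. By \eqref{eq:Mstab} the risk is $O(1/K+\sqrt{K/n})$.
\end{proof}

For sparse grids we need the arrival rate between two sampling instants. It can be recovered from the probabilities that a queue of a given length is empty at the next instant. We use the following inequality, which is proved in the Appendix.

\begin{lemma}\label{lem:moments}
There are absolute constants $C$ and $J_0\ge2$ with the following property. Let $\xi$ be a function on $[0,\Delta]$ with $\xi'$ absolutely continuous and $\TV(\xi'')<\infty$. Then, for every integer $J\ge J_0$,
\[
\Delta\|\xi''\|_1+|\xi(\Delta)|\le\frac{C\Delta^2}{J}\TV(\xi'')+C^J\max_{0\le k\le J}\left|\int_0^1x^k\xi(\Delta x)\,dx\right| .
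\]
\end{lemma}

\begin{proposition}\label{prop:stab}
Let $J\ge J_0$. Suppose that in two equilibria with $\lambda,\tilde\lambda\le\bar\lambda$ the probabilities
\begin{equation}\label{eq:probs}
\PP(Q(t_{i-1})=k),\qquad\PP(Q(t_{i-1})=k,\ Q(t_i)=0),\qquad 1\le i\le m,\quad 0\le k\le J+1,
\end{equation}
differ by at most $\eta$. Then $\|M-\tilde M\|_1\le C/(mJ)+(mJ)^{CJ}\eta$.
\end{proposition}

\begin{proof}
Assume that $\lambda\ge\tilde\lambda$. We may assume that $\lambda\ge1/(mJ)$, since $M$ and $\tilde M$ take values in $[0,\lambda]$. Fix one sampling interval and shift it to $[0,\Delta]$, where $\Delta=T/m$. Put
\[
A(s)=\int_0^sa(t)\,dt,\qquad u_j(s)=\PP(Q(\Delta)=0\mid Q(s)=j),
\]
and set $u_j=u_0$ for $j<0$. The backward equations become
\[
-u_j'=a\,(u_{j+1}-u_j)+u_{j-1}-u_j-\one\{j<0\}\,a\,(u_0-u_1),\qquad j\in\mathbb Z .
\]
For $k\in\mathbb Z$ define
\[
y_k(s)=e^{-s-A(s)}\sum_{j\ge0}\frac{A(s)^j}{j!}\,u_{j+k}(s),\qquad \rho(s)=e^{-s-A(s)}\,(u_0(s)-u_1(s)).
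\]
Differentiation gives $y_k'=-y_{k-1}$ for $k\ge0$, and $y_{-1}'=-y_{-2}+a\rho$. Also $y_k(0)=u_k(0)$, and $y_k(\Delta)=0$ for $k\ge1$. Consequently
\begin{gather}
u_{k+1}(0)=\int_0^\Delta\frac{s^k}{k!}\,y_0(s)\,ds,\qquad k\ge0,\label{eq:mom}\\
y_0''=y_{-2}-a\rho,\qquad y_0(\Delta)=e^{-\Delta-A(\Delta)} .\label{eq:second}
\end{gather}
The functions $y_{-2}$ and $\rho$ are bounded by $1$ and are $C$-Lipschitz. Couple two queues started from $0$ and $1$ by common arrivals and service opportunities. They stay ordered, and with probability at least $e^{-2\Delta}$ nothing happens. Thus $\rho\ge c$.

Let $\xi=y_0-\tilde y_0$. By \eqref{eq:second}, $\TV(\xi'')\le C(\Delta+v)$, where $v$ is the sum of the variations of $a$ and $\tilde a$ over the interval. By Proposition~\ref{prop:eq}(b), $p\ge e^{-T}/(mJ)$. At every time $t$ we have $\PP(Q(t)=k)\ge e^{-\bar\lambda-T}p^k/k!$. Since $u_k(0)$ is a ratio of two of the probabilities \eqref{eq:probs}, it follows that $|u_k(0)-\tilde u_k(0)|\le(mJ)^{CJ}\eta$ for $k\le J+1$. Lemma~\ref{lem:moments} and \eqref{eq:mom} now give
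\begin{equation}\label{eq:xi}
\|\xi''\|_1+|\xi(\Delta)|\le C\Delta(\Delta+v)/J+(mJ)^{CJ}\eta .
\end{equation}

Let $d(s)=|A(\Delta)-\tilde A(\Delta)|+\int_s^\Delta|a-\tilde a|$. Then $|A(s)-\tilde A(s)|\le d(s)$. Coupling the two arrival processes gives $|u_j(s)-\tilde u_j(s)|\le d(s)$ for all $j$. Hence at time $s$ the functions $y_{-2}$ and $\rho$ differ from their counterparts by at most $Cd(s)$. By \eqref{eq:second},
\[
|a(s)-\tilde a(s)|\le C\big(|\xi''(s)|+d(s)\big),\qquad d(\Delta)\le C|\xi(\Delta)| .
\]
Gronwall's inequality, applied backwards from $\Delta$, bounds $\int_0^\Delta|a-\tilde a|$ by a constant multiple of the left side of \eqref{eq:xi}. Summing over the $m$ intervals, we get $\|a-\tilde a\|_1\le C/(mJ)+(mJ)^{CJ}\eta$ on $[0,T]$.

Finally, $\PP(Q(0)=0)=e^{-p}$ gives $|p-\tilde p|\le C\eta$. By coupling, $\|B-\tilde B\|_\infty\le|p-\tilde p|+\|a-\tilde a\|_1$. The claim follows from \eqref{eq:foc} and \eqref{eq:Mstab}.
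\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rate}]
Let $J=\lfloor c_0\log n/\log(m\log n)\rfloor$. Choose $c_0\le1$ so small that the factor $(mJ)^{CJ}$ in Proposition~\ref{prop:stab} is at most $n^{1/12}$. If $J<J_0$, then $1/m\le C\log(m\log n)/(m\log n)$, and Lemma~\ref{lem:slope} suffices.

Otherwise $m\le n$. Choose an equilibrium with $\lambda\le\bar\lambda$ whose probabilities \eqref{eq:probs} are all within $n^{-5/12}$ of the empirical frequencies, and let $\hat M$ be its function $M$. If there is none, let $\hat M=0$. By Hoeffding's inequality the true equilibrium qualifies, except with probability at most $4m(J+2)\exp(-2n^{1/6})\le Cn^{-1/3}$. When it qualifies, Proposition~\ref{prop:stab} with $\eta=2n^{-5/12}$ bounds the error by $C/(mJ)+2n^{-1/3}$. The error never exceeds $\bar\lambda$, so the bound follows.
\end{proof}

\subsection{The lower bound}

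We first construct a large family of equilibria. Fix
\[
p=\min\{0.03,\bar\lambda/2\},\qquad q=pe^{-\bar\lambda-T},\qquad a_0=\min\{q/4,\bar\lambda/(4T)\}.
\]
Let $\mathcal G$ be the set of Lipschitz functions $g$ on $[2,T]$ with $|g|\le a_0/2$ and $|g'|\le a_0/2$. Let $\Lambda_g$ have an atom $p$ at zero, no mass on $(0,2)$, and density $a=a_0+g$ on $[2,T]$. Its total mass is at most $\bar\lambda$.

\begin{lemma}\label{lem:family}
Each $\Lambda_g$ is the arrival measure of an equilibrium. The corresponding functions $M_g$ satisfy $\|g-\tilde g\|_1\le C\|M_g-M_{\tilde g}\|_1$ for all $g,\tilde g\in\mathcal G$.
\end{lemma}

\begin{proof}
Put $\vartheta=B-a$. We have $\PP(Q(t)=1)\ge q$ for all $t\le T$. By \eqref{eq:forward}, $\vartheta>0$ and $-2\le\vartheta'\le-q/2$ on $[2,T]$. Also $\vartheta$ decreases on $(0,2)$ and jumps down at $2$. So $w$ is convex on $(0,T]$.

Give type $1$ to the customers who arrive at zero, and type $\vartheta(t)$ to those who arrive at $t\ge2$. The former act optimally because $w(t)+t\ge p>w(0)$ for $t>0$. By convexity, the latter cannot gain by choosing another positive time. To compare with time zero, note that
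\[
B(2)\le w(2)\le pe^{-2}+\EE[Q(0);\,Q(0)\ge2]\le pe^{-2}+p^2\le p/6 .
\]
Thus $w(t)+\vartheta(t)t\le w(2)+2\vartheta(t)\le p/2=w(0)$, and we have an equilibrium.

Let $d=\|M_g-M_{\tilde g}\|_1$ and $H(t)=\int_t^Ta$. Assume that $H(2)\le\tilde H(2)$. Since $M_g=H(2)$ on $[1/2,1]$, we have $\tilde H(2)-H(2)\le2d$. On $[2,T]$ we can write $\vartheta=\chi\circ H$, where $\chi$ is the inverse of $M_g$ on $[\vartheta(T),\vartheta(2)]$. The function $\chi$ is $(4/a_0)$-Lipschitz. Computing the area between the graphs of $M_g$ and $M_{\tilde g}$ horizontally gives $\int_0^{H(2)}|\chi-\tilde\chi|\le d$.

Let $D(t)=\int_2^t|g-\tilde g|$. Then $|B-\tilde B|\le D$ and $|H-\tilde H|\le2d+D$. From $a=B-\chi\circ H$ we obtain
\[
D'(t)\le|\chi-\tilde\chi|(H(t))+C(d+D(t)).
\]
As $|H'|\ge a_0/2$, the first term has integral at most $Cd$. Gronwall's inequality gives $D(T)\le Cd$.
\end{proof}

Next we find two arrival rates that produce almost the same transition matrix. The matrices depend nonlinearly on the rate, so it is not enough to match the first few moments of the two rates. We match the first $J$ terms of their time-ordered expansions exactly. Matrices carry the norm $\|P\|=\sup_k\sum_l|P_{kl}|$.

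\begin{lemma}\label{lem:wave}
Let $I\subset[2,T]$ be an interval of length $\ell$, and let $J\ge1$ be an integer. There is a $g\in\mathcal G$ that vanishes at the ends of $I$ and outside $I$, such that $\|g\|_1\ge c\ell^2/J$ and the transition matrices $P_\pm$ of the queue across $I$ under the arrival rates $a_0\pm g$ satisfy
\[
\|P_+-P_-\|\le(C\ell/J)^{J+1}.
\]
\end{lemma}

\begin{proof}
Let $N=4J+1$. Parametrize $I$ by $t=t_I-(\ell/2)\cos\omega$ with $0\le\omega\le\pi$, where $t_I$ is the midpoint. On $I$ define
\[
g=\frac{d}{dt}\big(\delta\sin^4\omega\,\sin N\omega\big)=\frac{2\delta}{\ell}\big(N\sin^3\omega\cos N\omega+4\sin^2\omega\cos\omega\sin N\omega\big).
\]
This function vanishes at both ends, and $|g'|\le C\delta N^2/\ell^2$. So $g\in\mathcal G$ for $\delta=c\ell^2/N^2$ with $c$ small. Its $L^1$ norm is the variation of $\delta\sin^4\omega\sin N\omega$, which is at least a constant multiple of $\delta N$.

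Let $U$ and $W$ be the generators of unit rate arrivals and unit rate departures. Both have norm $2$. The generator of the queue is $L_\pm(t)=(a_0\pm g(t))U+W$. Let $Z_\pm$ solve $Z_\pm'=\varepsilon Z_\pm L_\pm$, starting from the identity at the left end of $I$. The coefficient of $\varepsilon^l$ in $Z_\pm$ has norm at most $(4\ell)^l/l!$, and $P_\pm$ is the value at the right end for $\varepsilon=1$. It is therefore enough to show that $Z_+$ and $Z_-$ agree at the right end modulo $\varepsilon^{J+1}$.

On the torus $(\mathbb R/2\pi\mathbb Z)^2$ define
\[
\Gamma(\omega,\psi)=-\frac\ell2\cos\omega\,(a_0U+W)+\delta\sin^4\omega\cos\psi\;U,\qquad \partial=\frac{\partial}{\partial\omega}+N\frac{\partial}{\partial\psi}.
\]
In the variable $\omega$ our equations are $dZ_\pm/d\omega=\varepsilon Z_\pm\,(\partial\Gamma)(\omega,N\omega\mp\pi/2)$. Call a function even or odd according to its behavior under $(\omega,\psi)\mapsto(-\omega,-\psi)$. Then $\Gamma$ is even and $\partial\Gamma$ is odd.

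We construct even matrix-valued trigonometric polynomials $R_0,\dots,R_J$, with $R_0$ the identity and $R_l$ of degree at most $4l$ in $\omega$, such that
\[
\partial R_l=R_{l-1}\,\partial\Gamma .
\]
Given $R_{l-1}$, the right side is odd and so has no constant term. Each of its other terms is a multiple of $e^{i(j\omega+k\psi)}$ with $(j,k)\neq(0,0)$ and $|j|\le4l<N$. Thus $j+Nk\ne0$. Dividing each term by $i(j+Nk)$ gives an even $R_l$, as required.

Let $R=\sum_{l\le J}\varepsilon^lR_l$. It is invertible as a formal power series, and $\partial R=\varepsilon R\,\partial\Gamma$ modulo $\varepsilon^{J+1}$. So at the right end of $I$,
\[
Z_\pm=R(0,\mp\pi/2)^{-1}\,R(\pi,N\pi\mp\pi/2)\pmod{\varepsilon^{J+1}} .
\]
Since $R$ is even and periodic, neither factor depends on the sign.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rate}]
Given an estimator $\hat M$ and a finite subset of $\mathcal G$, let $\hat g$ minimize $\|M_{\hat g}-\hat M\|_1$ over the subset. By Lemma~\ref{lem:family}, $\|\hat g-g\|_1\le C\|\hat M-M_g\|_1$ for each $g$ in the subset. It therefore suffices to bound the risk of estimating $g$.

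For the term $n^{-1/3}$, reveal all arrival and service times. Divide $[2,T]$ into $K=\lceil n^{1/3}\rceil$ equal cells. On each cell let $g$ be plus or minus a tent function of height $c_1/K$, where $c_1$ is small. Changing one sign changes $g$ by order $K^{-2}$ in $L^1$. The Kullback--Leibler divergence between the two resulting laws of the data is at most $n\int(g-\tilde g)^2/(a_0+\tilde g)\le Cc_1^2n/K^3\le1/2$. Assouad's lemma \citep[Section~2.7]{T09} gives a risk of at least $cK\cdot K^{-2}$. This also covers continuous observation, for which Lemma~\ref{lem:slope} supplies the matching upper bound.

For the other term we may assume that $m\le n$, since otherwise it is at most $n^{-1/2}$. The sampling instants cut $[2,T]$ into at most $m$ pieces. Those of length at least $(T-2)/(2m)$ cover at least half of it. Apply Lemma~\ref{lem:wave} to each of these pieces, with
\[
J=\lceil C_1\log n/\log(m\log n)\rceil ,
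\]
and add the resulting functions. We obtain $g\in\mathcal G$ with $\|g\|_1\ge c/(mJ)$.

Under $g$ and $-g$ the daily observations are Markov chains with the same initial law. Their transition matrices differ by at most $(C/(mJ))^{J+1}$. Since $\log x\le\sqrt x$, we have $mJ\ge C_1\sqrt{m\log n}$. For $C_1\ge\max\{C,8\}$ the difference is thus at most $(m\log n)^{-J/2}\le n^{-4}$. The total variation distance between the two laws of the data is then at most $nm\cdot n^{-4}\le n^{-2}$. So every test between $g$ and $-g$ errs with probability at least $1/3$ under one of them, and the risk is at least $c/(mJ)$. Finally, $m\le n$ implies $J\le C\log n/\log(m\log n)$.
\end{proof}

\section{Extensions}\label{sec:ext}

Suppose that there is no closing time and that all types are at least $\theta_0>0$. Arriving at time zero costs at most $\nu\lambda/2$ in the normalization $w(t)+\theta t$, so nobody arrives after $\nu\lambda/(2\theta_0)$. The equilibrium is then also an equilibrium for any later closing time $T$, and Theorem~\ref{thm:types} applies. Thus the single count may be taken after the last possible arrival.

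Theorem~\ref{thm:queue} does not require $T$ to be a closing time, because later arrivals do not affect $Q(T)$. It also applies when customers may queue before the opening, with $p$ equal to the expected number present at time zero. Their arrival times before the opening leave no trace in later queue lengths. If $F$ is known, condition \eqref{eq:origin} can be dropped from Theorem~\ref{thm:queue}, as it is used only in Section~\ref{sec:serv}. This covers lognormal service, for example.

Several questions remain open. We do not know the minimax rate when only $Q(T)$ is observed, or when $F$ is unknown. The lower bound of Theorem~\ref{thm:rate} with $m=1$ shows that with one count per day it cannot be faster than $\log\log n/\log n$, so accurate nonparametric estimation does call for frequent sampling. We also do not know whether Theorem~\ref{thm:queue} extends to populations whose size is not Poisson, since \eqref{eq:tail} relies on the independence of earlier and later arrivals.

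\appendix
\section{Proof of Lemma~\ref{lem:moments}}

By scaling we may take $\Delta=1$. Let $\eta$ be the maximum in the statement, and let $\Xi(x)=\int_0^x\xi$. Then $\|\Xi\|_1=\int_0^1\phi\,\xi$, where $\phi(x)=\int_x^1\operatorname{sign}\Xi$ is $1$-Lipschitz and bounded by $1$. By Jackson's theorem there is a polynomial of degree at most $J$ within uniform distance $C/J$ of $\phi$. This polynomial is bounded by an absolute constant. Expanding it in Chebyshev polynomials shows that the absolute values of its coefficients sum to at most $C^J$. Hence
\begin{equation}\label{eq:jackson}
\|\Xi\|_1\le\frac CJ\|\xi\|_1+C^J\eta .
\end{equation}

Divide $[0,1]$ into equal cells of length $\zeta$. On each cell write $\Xi$ as its cubic Taylor polynomial $P$ at the left end plus a remainder. For $0\le j\le3$, the $j$th derivative of the remainder has $L^1$ norm at most $\zeta^{4-j}$ times the variation of $\xi''$ on the cell. All norms on cubic polynomials are equivalent, so $\zeta^j\|P^{(j)}\|_1\le C\|P\|_1$ on the cell. Summing over the cells gives
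\begin{equation}\label{eq:interp}
\zeta\|\xi\|_1+\zeta^2\|\xi'\|_1+\zeta^3\|\xi''\|_1\le C\big(\|\Xi\|_1+\zeta^4\TV(\xi'')\big).
\end{equation}

Take $\zeta=1/\lfloor J/J_0\rfloor$, which lies in $[J_0/J,2J_0/J]$, and insert \eqref{eq:jackson} in \eqref{eq:interp}. If $J_0$ is a large enough absolute constant, the term $\|\xi\|_1$ on the right is absorbed by the left side. Dividing by $\zeta^3$, and enlarging $C$, we obtain
\[
\|\xi\|_1+\|\xi'\|_1+\|\xi''\|_1\le\frac CJ\TV(\xi'')+C^J\eta .
\]
Since $|\xi(1)|\le\|\xi\|_1+\|\xi'\|_1$, the lemma follows. \hfill$\square$

\end{document}
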